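# Unique Informations and Deficiencies Beyond the Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum-synergy unique information and the weighted input deficiency each lead to a nonnegative decomposition of the mutual information. Both constructions make sense when the Shannon entropy is replaced by the Bayes risk $\Phi$ of another loss. We determine when they remain nonnegative, for every continuous, strictly concave $\Phi$ that is differentiable within each face of the probability simplex.

The first decomposition is nonnegative exactly when the convex conjugate of the Bregman divergence of $\Phi$ is quasiconvex in the reference distribution. This is also exactly when the unique information satisfies a triangle inequality, and when it is a deficiency in Le Cam's sense of a largest gap between optimal risks. The second decomposition is nonnegative exactly when the same function is quasiconcave on the open simplex.

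For a binary target both conditions always hold. For three or more states, the first fails whenever $\Phi$ comes from a bounded loss. If moreover $\Phi$ is twice continuously differentiable with nondegenerate Hessian, the two hold together only for the Shannon entropy, up to a reweighting of the states and an affine term.

## I. Introduction

An agent has to act on a finite random variable $S$ that she cannot see, and she may consult two further finite variables $Y$ and $Z$. Let $\Phi(p)$ be her smallest expected loss when her belief about $S$ is $p$. After observing $Y$, her optimal risk is $\Phi(S|Y)=\sum_yP(y)\,\Phi(P_{S|y})$. Following DeGroot [1], the value of her observations is measured by

$$
I_\Phi(S;Y)=\Phi(P_S)-\Phi(S|Y),\qquad I_\Phi(S;Y|Z)=\Phi(S|Z)-\Phi(S|YZ).
$$

For the logarithmic loss, $\Phi$ is the Shannon entropy $H$ and these are the usual mutual informations. An *information decomposition* [2], [3] splits them into unique, shared and complementary parts,

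$$
\begin{aligned}
I_\Phi(S;Y)&=\widetilde{UI}(S;Y\backslash Z)+\widetilde{SI}(S;Y,Z),\\
I_\Phi(S;Y|Z)&=\widetilde{UI}(S;Y\backslash Z)+\widetilde{CI}(S;Y,Z),
\end{aligned}\tag{1}
$$

with $\widetilde{SI}$ and $\widetilde{CI}$ symmetric in $Y$ and $Z$.

Banerjee, Olbrich, Jost and Rauh [4] traced two well-known decompositions to two ways of simulating one channel by another. The *minimum-synergy* decomposition of Bertschinger et al. [3] corresponds to a randomization at the output. The decomposition of Harder, Salge and Polani [5] is induced by the *weighted input deficiency* and corresponds to a randomization at the input. The underlying channel orders concern arbitrary decision problems, but nonnegativity is proved only for $\Phi=H$. It can fail for other losses.

**Example 1.** Let $Y$ and $Z$ be independent fair bits and $S=(Y,Z)$. For the Brier loss, $\Phi(p)=1-\sum_sp_s^2$, so $I_\Phi(S;Y)=\frac14$ and $I_\Phi(S;Y|Z)=\frac12$. The marginals of $(S,Y)$ and $(S,Z)$ determine the joint distribution. The minimum-synergy construction therefore gives unique information $\frac12$ and shared information $-\frac14$. The input deficiency gives unique information $\frac14$, no shared information, and complementary information $\frac14$.

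For which losses is each construction nonnegative, and for which is the unique information itself a deficiency? We answer both questions for the strictly concave, differentiable Bayes risks of Definition 2. The answers involve a single function $M_\xi(p)$, which generalizes $\ln\sum_sp_se^{\xi_s}$.

- The minimum-synergy decomposition is nonnegative if and only if every $M_\xi$ is quasiconvex. Nonnegativity alone then forces a triangle inequality and an exact randomization criterion (Theorem 5). For $|\mathcal S|\ge3$ it fails for all bounded losses in our class (Proposition 7).
- The decomposition induced by the input deficiency is nonnegative if and only if every $M_\xi$ is quasiconcave on the open simplex (Theorem 9).
- Each condition is met by losses other than the logarithmic one (Proposition 12). If $|\mathcal S|\geq3$ and $\Phi$ is $C^2$ with nondegenerate Hessian, both are met only by the class-weighted logarithmic losses, up to an affine term (Theorem 11).

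For the Shannon entropy, the triangle inequality is due to Rauh et al. [6], and upper bounds on risk gaps appear in [4] and [7]. The dual of the minimum-synergy program was studied in [8]. Our splitting of $\Phi$ into two concave parts generalizes the entropy splitting of Csiszár et al. [9].

The closest result for another convex cost is that of Bołbotowski and Bouchitté [10]. For the squared Euclidean norm on all of $\mathbb R^n$, they express the cheapest common upper bound of two measures in the convex order through the Zolotarev distance. This is the analogue of (6) below. Bołbotowski [11] studies the same minimization for general convex costs. Theorem 5 identifies the costs on a simplex for which such a duality holds.

Mages et al. [12] decompose $f$-informations by a different construction. Jiao et al. [13] single out the logarithmic loss by a data processing axiom for the target. We assume no such axiom, and no symmetry of $\Phi$.

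All proofs are given in the Appendix.

## II. Uncertainty functions and their divergences

The alphabet $\mathcal S$ is fixed, and $\mathcal Y$ and $\mathcal Z$ range over all finite sets. As in [4], the prior $\pi=P_S$ has full support. Write $\mathbb P_{\mathcal S}$ for the probability simplex, $\mathbb P^\circ_{\mathcal S}$ for its relative interior, and $e_s$ for its vertices. The *face of $p$* is the set of all $r\ll p$. Logarithms are natural.

**Definition 2.** An *uncertainty function* is a continuous, strictly concave $\Phi:\mathbb P_{\mathcal S}\to\mathbb R$ whose restriction to the relative interior of each face is differentiable. Its *divergence* is

$$
D_\Phi(r\|p)=\Phi(p)+\nabla\Phi(p)\cdot(r-p)-\Phi(r)\qquad\text{if } r\ll p,\tag{2}
$$

with the gradient taken within the face of $p$. Otherwise $D_\Phi(r\|p)=+\infty$.

For $\Phi=H$ this is the Kullback–Leibler divergence. The linear terms in (2) average to zero over posteriors, so

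$$
I_\Phi(S;Y|Z)=\sum_{y,z}P(y,z)\,D_\Phi(P_{S|yz}\|P_{S|z}).\tag{3}
$$

**Definition 3.** For $\xi\in\mathbb R^{\mathcal S}$ and $p\in\mathbb P_{\mathcal S}$, let

$$
M_\xi(p)=\max_{r\in\mathbb P_{\mathcal S}}\big\{\langle\xi,r\rangle-D_\Phi(r\|p)\big\}.\tag{4}
$$

For $\Phi=H$, the Gibbs variational formula gives $M_\xi(p)=\ln\sum_sp_se^{\xi_s}$. Up to signs, (4) also appears in the generalized mixability of Reid et al. [14]. It is always convex in $\xi$. What matters here is its dependence on $p$. Recall that a function is *quasiconvex* if its sublevel sets are convex, and *quasiconcave* if its superlevel sets are convex.

## III. Minimum-synergy unique information as a deficiency

**Definition 4.** Let $\Delta_P$ be the set of distributions $Q$ of $(S,Y,Z)$ with $Q_{SY}=P_{SY}$ and $Q_{SZ}=P_{SZ}$. Put

$$
UI_\Phi(S;Y\backslash Z)=\min_{Q\in\Delta_P}I_{\Phi,Q}(S;Y|Z)=\Phi(S|Z)-\max_{Q\in\Delta_P}\Phi_Q(S|YZ),\tag{5}
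$$

and define $SI_\Phi$ and $CI_\Phi$ by (1).

The functions $SI_\Phi$ and $CI_\Phi$ are symmetric, and $UI_\Phi$ and $CI_\Phi$ are nonnegative by construction. Only the sign of the shared information is in question.

A continuous concave function $L$ on $\mathbb P_{\mathcal S}$ is an infimum of linear functions, so it is the Bayes risk of a decision problem, possibly with infinitely many actions. In that problem, $L(S|Z)-L(S|Y)$ is the advantage of observing $Y$ rather than $Z$. Le Cam's randomization criterion [15] expresses his deficiency as the largest advantage over a normalized class of problems. The class that is relevant for us is

$$
\mathcal L_\Phi=\{L\in C(\mathbb P_{\mathcal S}) : L\text{ and }\Phi-L\text{ are concave}\}.
$$

**Theorem 5.** For an uncertainty function $\Phi$, the following are equivalent.

(a) *Nonnegativity:* $SI_\Phi(S;Y,Z)\ge0$ for all $(S,Y,Z)$.

(b) *Triangle inequality:* for all $(S,Y,W,Z)$,
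$$UI_\Phi(S;Y\backslash Z)\le UI_\Phi(S;Y\backslash W)+UI_\Phi(S;W\backslash Z).$$

(c) *Deficiency:* for each prior there is a family $\mathcal L$ of continuous concave functions such that $UI_\Phi(S;Y\backslash Z)=\sup_{L\in\mathcal L}\{L(S|Z)-L(S|Y)\}$ for all $Y$ and $Z$.

(d) *Randomization criterion:* for all $(S,Y,Z)$,

$$
UI_\Phi(S;Y\backslash Z)=\sup_{L\in\mathcal L_\Phi}\{L(S|Z)-L(S|Y)\}.\tag{6}
$$

(e) For every $\xi$, the function $M_\xi$ is quasiconvex on $\mathbb P_{\mathcal S}$.

Under these conditions the shared information has a visibly nonnegative form:

$$
SI_\Phi(S;Y,Z)=\inf_{L\in\mathcal L_\Phi}\{I_{\Phi-L}(S;Y)+I_L(S;Z)\}.
$$

**Remark 6.** The Shannon entropy satisfies (e). For smooth proper losses, concavity of $H-L$ is the condition of $1$-mixability [16].

The secret key bound of [4] fits into (6) as follows. Fix a channel from $S$ to $(U,V)$, and let $L(p)=H_p(U|V)$. Then $L$ is concave, and so is

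$$
H(p)-L(p)=H_p(S|UV)+H_p(V)-H_p(UV|S).
$$

The advantage for $L$ is $I(U;Y|V)-I(U;Z|V)$, whose maximum is the one-way secret key rate [17]. That rate is thus the supremum in (6) over a subfamily of $\mathcal L_H$.

The failure in Example 1 is not peculiar to the Brier loss.

**Proposition 7** (Bounded losses). Let $|\mathcal S|\ge3$. If an uncertainty function $\Phi$ is Lipschitz near some relative interior point of a facet of $\mathbb P_{\mathcal S}$, then $SI_\Phi$ takes negative values. In particular, this happens whenever $\Phi$ is the Bayes risk of a bounded loss.

So the quadratic duality of [10] does not survive the restriction from $\mathbb R^n$ to a simplex of dimension at least two.

## IV. The decomposition induced by the input deficiency

Randomizing the input of the channel $P_{S|Z}$ produces exactly the distributions in $C_Z=\operatorname{conv}\{P_{S|z}:P(z)>0\}$.

**Definition 8.** The *weighted input deficiency* for $\Phi$ is

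$$
\delta_\Phi(Y\backslash Z)=\sum_yP(y)\inf_{q\in C_Z}D_\Phi(P_{S|y}\|q).
$$

Following [4], put

$$
UI^i_\Phi(S;Y\backslash Z)=\max\big\{\delta_\Phi(Y\backslash Z),\ \delta_\Phi(Z\backslash Y)+I_\Phi(S;Y)-I_\Phi(S;Z)\big\},
$$

and define $SI^i_\Phi$ and $CI^i_\Phi$ by (1).

For $\Phi=H$ this is the decomposition of [5]. In general,

$$
\begin{aligned}
SI^i_\Phi&=\min\{I_\Phi(S;Y)-\delta_\Phi(Y\backslash Z),\ I_\Phi(S;Z)-\delta_\Phi(Z\backslash Y)\},\\
CI^i_\Phi&=\min\{I_\Phi(S;Y|Z)-\delta_\Phi(Y\backslash Z),\ I_\Phi(S;Z|Y)-\delta_\Phi(Z\backslash Y)\}.
\end{aligned}\tag{7}
$$

The unique terms are nonnegative. So is $SI^i_\Phi$, because $\pi$ belongs to both $C_Y$ and $C_Z$. This time only the sign of the complementary information is in question.

**Theorem 9.** For an uncertainty function $\Phi$, the following are equivalent.

(a) $CI^i_\Phi(S;Y,Z)\ge0$ for all $(S,Y,Z)$.

(b) $\delta_\Phi(Y\backslash Z)\le UI_\Phi(S;Y\backslash Z)$ for all $(S,Y,Z)$.

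(c) For every $\xi$, the function $M_\xi$ is quasiconcave on $\mathbb P^\circ_{\mathcal S}$.

## V. Losses for which both decompositions are nonnegative

Theorems 5 and 9 ask the level sets of $M_\xi$ to bend in opposite directions. On a line segment there is no conflict.

**Proposition 10.** If $|\mathcal S|=2$, both decompositions are nonnegative for every uncertainty function.

For $w\in(0,\infty)^{\mathcal S}$, the class-weighted logarithmic loss $\ell(s,q)=-w_s\ln q_s$ has the Bayes risk

$$
H_w(p)=-\sum_sw_sp_s\ln\frac{w_sp_s}{\langle w,p\rangle}.
$$

**Theorem 11.** Let $|\mathcal S|\ge3$. Let $\Phi$ be an uncertainty function that is $C^2$ on $\mathbb P^\circ_{\mathcal S}$ with negative definite Hessian. Both decompositions are nonnegative if and only if $\Phi-H_w$ is affine for some $w\in(0,\infty)^{\mathcal S}$.

Affine terms do not affect the decompositions. Moreover, $UI_{H_w}$ is $\langle w,\pi\rangle$ times the Shannon unique information of the distribution proportional to $w_sP(s,y,z)$. Under the hypotheses of Theorem 11, the two nonnegativity properties therefore determine the unique information up to scale and a reweighting of the prior.

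Neither property suffices on its own. For $c\geq-1$, $c\ne0$, let

$$
\Phi_c(p)=H(p)+\frac1c\sum_s(1+cp_s)\ln(1+cp_s).
$$

These are entropies of Bose–Einstein type for $c>0$ and of Fermi–Dirac type for $c<0$.

**Proposition 12.** Let $|\mathcal S|\ge3$.

(i) For $\Phi_c$ with $0<c\le\frac13$, the minimum-synergy decomposition is nonnegative, and the one induced by the input deficiency is not.

(ii) The reverse holds for $\Phi_c$ with $-1\le c<0$, and for the Tsallis entropies $(1-\sum_sp_s^\alpha)/(\alpha-1)$ with $1<\alpha\le2$.

**Remark 13.** Our conditions have counterparts in optimal transport. Let $\Psi$ be the convex conjugate of $-\Phi$, and let $x=-\nabla\Phi(p)$ for an interior point $p$. Then $M_\xi(p)=\Psi(x+\xi)-\Psi(x)$. Quasiconvexity and quasiconcavity in $p$ are Loeper's maximum principle [18] for the costs $-\Psi(x-y)$ and $\Psi(x-y)$, respectively. That principle is the global form of the Ma–Trudinger–Wang curvature condition [19].

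Khan and Zhang [20] study costs of this type, including the flat case of the Shannon entropy. The functions $-H_w$ also occur as symplectic potentials of the Bochner–Kähler metrics on weighted projective spaces [21], [22]. Our proofs use none of these results.

## VI. Conclusion

The two decompositions compared in [4] are nonnegative for opposite reasons, which coincide for the Shannon entropy. Within our class of Bayes risks, the minimum-synergy decomposition is nonnegative precisely when its unique information is a largest gap between optimal risks. For the Brier loss on three or more states, only the input deficiency gives a nonnegative decomposition.

We have not treated Bayes risks with flat pieces or kinks, and we do not know whether the Hessian assumption in Theorem 11 can be dropped. The weighted output deficiency of [4] compares distributions on $\mathcal Y$ rather than on $\mathcal S$, so it would need a different generalization.

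## Appendix

### A. Tools

We abbreviate $D=D_\Phi$ and use the following standard facts.

1. *Sion's theorem* [23]. Let $C$ be compact and convex and let $\Xi$ be convex. If $f:C\times\Xi\to\mathbb R$ is continuous, quasiconvex in its first argument and quasiconcave in its second, then $\min_C\sup_\Xi f=\sup_\Xi\min_Cf$.
2. A continuous convex function on $\mathbb P_{\mathcal S}$ equals its biconjugate. A finite concave function on a polytope is lower semicontinuous [24, Theorems 12.2 and 10.2].
3. A differentiable concave function on an open convex set is $C^1$. If such functions converge pointwise to a differentiable limit, their gradients converge uniformly on compact sets [24, Corollary 25.5.1 and Theorem 25.7].

By the third fact, $D$ is continuous on $\mathbb P_{\mathcal S}\times\mathbb P^\circ_{\mathcal S}$, and $M_\xi$ is continuous on $\mathbb P^\circ_{\mathcal S}$.

We also use rare observations. If $r\ll p$ and $\epsilon>0$ is small, then $r^\epsilon=(p-\epsilon r)/(1-\epsilon)$ lies in the face of $p$, at distance $O(\epsilon)$ from $p$. Differentiability gives

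$$
\epsilon D(r\|p)+(1-\epsilon)D(r^\epsilon\|p)=\epsilon D(r\|p)+o(\epsilon).\tag{8}
$$

### B. Proofs

**Proof of Theorem 5.** The implications (d) ⇒ (c) ⇒ (b) are immediate. For constant $W$ we have $UI_\Phi(S;W\backslash Z)=0$ and $UI_\Phi(S;Y\backslash W)=I_\Phi(S;Y)$, so (b) ⇒ (a).

Condition (e) says that

$$
M_\xi(p)\le\max_zM_\xi(p_z)\tag{9}
$$

for every $\xi$ and every finite convex combination $p=\sum_zt_zp_z$ with positive weights. Let (e′) be the same statement restricted to $p\in\mathbb P^\circ_{\mathcal S}$, with the $p_z$ still allowed on the boundary.

*Step 1: (a) implies (e′).* Take $p$ as the prior, and let $Z$ have posteriors $p_z$ with probabilities $t_z$. Let $r$ attain $M_\xi(p)$. Let $Y$ equal $1$ with probability $\epsilon$ and posterior $r$, and equal $0$ otherwise, with posterior $r^\epsilon$. For $Q\in\Delta_P$, keep only the terms with $y=1$ in (3). By (4),

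$$
I_{\Phi,Q}(S;Y|Z)\ge\epsilon\sum_zQ(z|1)\big(\langle\xi,Q_{S|1z}\rangle-M_\xi(p_z)\big)\ge\epsilon\big(\langle\xi,r\rangle-\max_zM_\xi(p_z)\big).
$$

By (a) and (8), the minimum over $Q$ is at most $I_\Phi(S;Y)=\epsilon D(r\|p)+o(\epsilon)$. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives (9).

Steps 2–4 derive (6) from (e′).

*Step 2: the supremum is at most $UI_\Phi$.* For $L\in\mathcal L_\Phi$ and $Q\in\Delta_P$, Jensen's inequality for $L$ and then for $\Phi-L$ gives

$$
L(S|Z)-L(S|Y)\le L(S|Z)-L_Q(S|YZ)\le\Phi(S|Z)-\Phi_Q(S|YZ).
$$

*Step 3: a nearly optimal $L$.* Let $\hat\Phi$ be the extension of $\Phi$ to $[0,\infty)^{\mathcal S}$ that is homogeneous of degree one. It is continuous and concave, and hence so is $Q\mapsto\Phi_Q(S|YZ)=\sum_{y,z}\hat\Phi(Q(\cdot,y,z))$.

Introduce multipliers $a_y,b_z\in\mathbb R^{\mathcal S}$ for the two marginal constraints. Apply Sion's theorem with $Q$ ranging over all distributions on $\mathcal S\times\mathcal Y\times\mathcal Z$. This yields

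$$
\max_{Q\in\Delta_P}\Phi_Q(S|YZ)=\inf_{a,b}\Big\{\mathbb E_P[a_Y(S)+b_Z(S)]+\max_{y,z,r}\big(\Phi(r)-\langle a_y+b_z,r\rangle\big)\Big\}.
$$

The inner maximum can be absorbed into $a$ as a constant. So for every $\epsilon>0$ there are $a,b$ with $\langle a_y+b_z,\cdot\rangle\ge\Phi$ for all $y,z$, and

$$
\mathbb E_P[a_Y(S)+b_Z(S)]\le\Phi(S|Z)-UI_\Phi(S;Y\backslash Z)+\epsilon.
$$

Define

$$
L(p)=\max\Big\{\sum_z\big(\hat\Phi(m_z)-\langle b_z,m_z\rangle\big): m_z\in[0,\infty)^{\mathcal S},\ \sum_zm_z=p\Big\}.
$$

This function is concave. It is upper semicontinuous by compactness, hence continuous. It satisfies $\Phi-\langle b_z,\cdot\rangle\le L\le\langle a_y,\cdot\rangle$ for all $y,z$. Therefore

$$
L(S|Z)-L(S|Y)\ge\Phi(S|Z)-\mathbb E_P[a_Y(S)+b_Z(S)]\ge UI_\Phi(S;Y\backslash Z)-\epsilon.
$$

*Step 4: $\Phi-L$ is concave.* Fix $p\in\mathbb P^\circ_{\mathcal S}$. Choose $\gamma\in\mathbb R^{\mathcal S}$ such that the convex function $g=\langle\gamma,\cdot\rangle-L$ is nonnegative and vanishes at $p$. Write the optimal vectors in the definition of $L(p)$ as $m_z=t_zp_z$ with $p_z\in\mathbb P_{\mathcal S}$, omitting those that vanish. The functions

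$$
g_z=\langle\gamma+b_z,\cdot\rangle-\Phi
$$

satisfy $g_z\ge g\ge0$ and $\sum_zt_zg_z(p_z)=g(p)=0$. So $g_z$ attains its minimum value $0$ at $p_z$. By differentiability, $g_z=D(\cdot\|p_z)$ on the face of $p_z$. It follows that $g\le D(\cdot\|p_z)$ on the whole simplex. By (e′), for every $\xi$,

$$
\max_r\{\langle\xi,r\rangle-g(r)\}\ge\max_zM_\xi(p_z)\ge M_\xi(p).
$$

Conjugating again gives $g\le D(\cdot\|p)$. Hence

$$
\Phi-L\le\Phi+D(\cdot\|p)-\langle\gamma,\cdot\rangle,
$$

where the right side is affine and equality holds at $p$. A continuous function with such a majorant at every interior point is concave. Thus $L\in\mathcal L_\Phi$, and (6) follows.

Steps 2–4 did not use that the prior has full support. So (e′) implies (6), and therefore $SI_\Phi\geq 0$, for all priors. Step 1 then gives (9) for all $p$. Thus (e′) and (e) are equivalent. ∎

**Proof of Proposition 7.** Suppose that $SI_\Phi\ge0$ always, so that every $M_\xi$ is quasiconvex. Let $\Phi$ be Lipschitz near a relative interior point $p^*$ of the facet $F=\{p_s=0\}$.

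Since $|\mathcal S|\ge3$, there is a direction $\eta\neq0$ tangent to $F$. Choose also a direction $v$ tangent to the simplex with $v_s>0$, and put

$$
p(x,t)=p^*+x\eta+tv,\qquad\varphi(x,t)=\Phi(p(x,t)),\qquad|x|\le2,\ 0\le t\le1.
$$

Take $\eta$ and $v$ so short that $\varphi$ is Lipschitz and all coordinates of $p(x,t)$ other than the $s$-th are positive. By compactness and strict concavity, there is $c>0$ such that

$$
D(r'\|p(x,1))\ge c\qquad\text{whenever } r'_s\le c\text{ and }|x|\le2.\tag{10}
$$

For $|x|\le1$ and $0<h\le1$, let $p=p(x,0)$ and $r=p(x\pm h,0)$. The function $D(\cdot\|p)-D(\cdot\|r)$ is affine on $F$. Write it as $\langle\xi,\cdot\rangle$, and set $\xi_s=-1$. Then $M_\xi(p)=0$ and $\langle\xi,r\rangle=D(r\|p)$.

As $\Phi$ is $C^1$ inside $F$, we can fix $h$, independently of $x$, so that all entries of $\xi$ are at most $c$. Then $\langle\xi,r'\rangle\le c-r'_s$ for every $r'\in\mathbb P_{\mathcal S}$. With (10), this gives $M_\xi(p(x+\sigma,1))\le0$ for $\sigma=\pm1$.

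By quasiconvexity, $M_\xi(q)\le0$ at $q=p(x+\sigma t,t)$ for $0<t\le1$. Therefore

$$
0\le D(r\|q)-D(r\|p)=D(p\|q)\pm h\big(\varphi_x(x+\sigma t,t)-\varphi_x(x,0)\big).
$$

This holds for both choices of $r$ and both values of $\sigma$. Hence

$$
h\big(\varphi_x(x-t,t)-\varphi_x(x+t,t)\big)\le\sum_{\sigma=\pm1}D\big(p(x,0)\,\|\,p(x+\sigma t,t)\big).
$$

Integrate over $x\in[-1,1]$, divide by $2t$, and let $t\to0$. The left side becomes

$$
\frac h{2t}\Big(\int_{-1-t}^{-1+t}-\int_{1-t}^{1+t}\Big)\varphi_x(x,t)\,dx\ \longrightarrow\ h\big(\varphi_x(-1,0)-\varphi_x(1,0)\big)>0.
$$

On the right side, each divergence equals $\psi(t)-\psi(0)-t\psi'(t)$ for the concave Lipschitz function $\psi(t)=\varphi(x+\sigma t,t)$. After division by $t$, it is uniformly bounded and tends to $0$. Dominated convergence gives a contradiction.

Finally, the Bayes risk of a bounded loss is an infimum of uniformly Lipschitz functions, so it is Lipschitz. ∎

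**Proof of Theorem 9.** By (7), condition (a) says that $\delta_\Phi(Y\backslash Z)\le I_\Phi(S;Y|Z)$ always. Since $\delta_\Phi$ is constant on $\Delta_P$, this is equivalent to (b).

We show that (a) and (c) are both equivalent to the following statement. For all finite families $p_z\in\mathbb P^\circ_{\mathcal S}$ and $r_z\in\mathbb P_{\mathcal S}$, and all positive weights $t_z$ with sum one,

$$
\min_{q\in\operatorname{conv}\{p_z\}}D\Big(\sum_zt_zr_z\,\Big\|\,q\Big)\le\sum_zt_zD(r_z\|p_z).\tag{11}
$$

*(a) implies (11).* Let $Z$ have distribution $t$, and let $Y$ be an independent bit with $P(Y=1)=\epsilon$. Put $P_{S|1z}=r_z$ and $P_{S|0z}=(p_z-\epsilon r_z)/(1-\epsilon)$, so that $P_{S|z}=p_z$. Then $\delta_\Phi(Y\backslash Z)$ is at least $\epsilon$ times the left side of (11). By (3) and (8), $I_\Phi(S;Y|Z)$ is $\epsilon$ times the right side, up to $o(\epsilon)$. Let $\epsilon\to0$.

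*(11) implies (a).* First let $r\ll p$, and let $q\to p$ through $\mathbb P^\circ_{\mathcal S}$. For fixed small $h>0$, the point $q-h(r-q)$ eventually lies in the simplex. Concavity gives

$$
\nabla\Phi(q)\cdot(r-q)\le\frac{\Phi(q)-\Phi(q-h(r-q))}h.
$$

Letting $q\to p$ and then $h\to0$ shows that $\limsup_{q\to p}D(r\|q)\le D(r\|p)$.

Now fix $y$, and apply (11) to those $z$ with $P(z|y)>0$, taking

$$
t_z=P(z|y),\qquad r_z=P_{S|yz},\qquad p_z=(1-\epsilon)P_{S|z}+\epsilon\pi\in C_Z\cap\mathbb P^\circ_{\mathcal S}.
$$

Let $\epsilon\to0$, average over $y$, and use (3).

*(c) implies (11).* Put $r=\sum_zt_zr_z$ and $C=\operatorname{conv}\{p_z\}$. The function $\langle\xi,r\rangle-M_\xi(q)$ is quasiconvex in $q$ and concave in $\xi$. Its supremum over $\xi$ is $D(r\|q)$. By Sion's theorem,

$$
\begin{aligned}
\min_{q\in C}D(r\|q)&=\sup_\xi\Big\{\langle\xi,r\rangle-\max_{q\in C}M_\xi(q)\Big\}\\
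&\le\sup_\xi\sum_zt_z\big(\langle\xi,r_z\rangle-M_\xi(p_z)\big)\le\sum_zt_zD(r_z\|p_z).
\end{aligned}
$$

*(11) implies (c).* We first claim that each $D(r\|\cdot)$ is quasiconvex on $\mathbb P^\circ_{\mathcal S}$. By continuity it suffices to treat interior $r$.

If the claim fails, there is a nondegenerate segment $[p_0,p_1]$ on which $D(r\|\cdot)$ attains its minimum at both ends. By (11), the function $k=\min_{q\in[p_0,p_1]}D(\cdot\|q)$ is convex. It lies below both $D(\cdot\|p_i)$ and touches them at $r$. A subgradient of $k$ at $r$ must then equal the gradient of each of them. This gives $\nabla\Phi(p_0)=\nabla\Phi(p_1)$, contrary to strict concavity. The claim follows.

Suppose now that some $M_\xi$ is not quasiconcave. By continuity there is a nondegenerate segment $[p_0,p_1]\subset\mathbb P^\circ_{\mathcal S}$ with $M_\xi=m$ at both ends and $M_\xi<m$ in between. Let $r_i$ be the unique maximizer for $M_\xi(p_i)$, and let $r=(r_0+r_1)/2$. By (11), some $q\in[p_0,p_1]$ satisfies

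$$
D(r\|q)\le\tfrac12D(r_0\|p_0)+\tfrac12D(r_1\|p_1)=\langle\xi,r\rangle-m.
$$

So $q$ is an endpoint and $r$ is its maximizer. This forces $r_0=r_1=r$. But then $D(r\|\cdot)$ equals $\langle\xi,r\rangle-m$ at both ends and is strictly larger in between, contradicting the claim. ∎

**Proof of Proposition 10.** Let $\mathcal S=\{0,1\}$, and identify a distribution with the probability of $1$. We may assume $\xi_1\ge\xi_0$. Let $p<p'$.

If $r\le p'$, then $\langle\xi,r\rangle-D(r\|p)\le\langle\xi,p'\rangle\le M_\xi(p')$. If $r>p'$, then $D(r\|p)\ge D(r\|p')$ by concavity. Hence $M_\xi(p)\le M_\xi(p')$. A monotone function is both quasiconvex and quasiconcave, so Theorems 5 and 9 apply. ∎

**Proof of Theorem 11.** Put $d=|\mathcal S|$ and $T=\{\eta\in\mathbb R^{\mathcal S}:\sum_s\eta_s=0\}$. For interior $p$, let $B_p=-\nabla^2\Phi(p)$, a positive definite quadratic form on $T$. Its inverse is the quadratic form

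$$
G_p(\xi)=\max_{\eta\in T}\{2\langle\xi,\eta\rangle-B_p(\eta)\},
$$

which does not change when a constant is added to $\xi$.

*Step 0: the weighted entropies.* For $\Phi=H_w$, write $\tilde p_s=w_sp_s/\langle w,p\rangle$. Then $D(r\|p)=\langle w,r\rangle D_H(\tilde r\|\tilde p)$. The Gibbs variational formula gives

$$
M_\xi(p)\le m\iff\sum_sw_sp_s\big(e^{(\xi_s-m)/w_s}-1\big)\le0.
$$

This condition is linear in $p$, so $M_\xi$ is quasiconvex and quasiconcave. This proves the "if" part.

We also record the inverse Hessian of $H_w$. Differentiation gives

$$
B_p(\eta)=\sum_s\frac{w_s\eta_s^2}{p_s}-\frac{\langle w,\eta\rangle^2}{\langle w,p\rangle}=\min_{\theta\in\mathbb R}\sum_s\frac{w_s}{p_s}(\eta_s-\theta p_s)^2.
$$

The vectors $\eta-\theta p$ fill $\mathbb R^{\mathcal S}$, so

$$
G_p(\xi)=\sum_s\frac{p_s\xi_s^2}{w_s}\qquad\text{whenever }\langle\xi,p\rangle=0.\tag{12}
$$

From now on assume that both decompositions are nonnegative for $\Phi$. We show that its inverse Hessian has the form (12).

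*Step 1: $G_p(\xi)$ is affine in $p$ wherever $\langle\xi,p\rangle$ is constant.* By the inverse function theorem, the conjugate function $\xi\mapsto M_\xi(p)$ is $C^2$ near $0$, with gradient $p$ and Hessian $G_p$ at $0$. Thus

$$
M_{\epsilon\xi+\epsilon^2\zeta}(p)=\epsilon\langle\xi,p\rangle+\epsilon^2\big[\langle\zeta,p\rangle+\tfrac12G_p(\xi)\big]+o(\epsilon^2).
$$

Take a segment in $\mathbb P^\circ_{\mathcal S}$ on which $\langle\xi,p\rangle$ is constant. Quasiconvexity and quasiconcavity pass to pointwise limits, so the bracket has both properties on the segment. Choose $\zeta$ so that the bracket takes equal values at the two ends. It is then constant, which proves the assertion.

*Step 2: $G$ is a polynomial in $p$ of degree at most three.* By Step 1, $\partial_\eta^2G(\xi)=0$ in the sense of distributions whenever $\eta\in T$ and $\langle\xi,\eta\rangle=0$.

Take any basis $\eta_1,\dots,\eta_{d-1}$ of $T$, with dual basis $\xi^1,\dots,\xi^{d-1}$. Let $G^{ij}$ be the entries of $G$, and write $\partial_i=\partial_{\eta_i}$. Then $\partial_1^2G^{ij}=0$ for $i,j\ge2$. For $j\ge2$ and every real $t$,

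$$
(\partial_1+t\partial_j)^2\big(G^{jj}-2tG^{1j}+t^2G^{11}\big)=0.
$$

The coefficients of $t$ and $t^2$ give

$$
\partial_1^2G^{1j}=\partial_1\partial_jG^{jj},\qquad\partial_1^2G^{11}=4\partial_1\partial_jG^{1j}-\partial_j^2G^{jj}.
$$

Hence $\partial_1^3G^{1j}=0$. Since $d\geq3$, an index $j\ge2$ exists, and we also get $\partial_1^4G^{11}=0$. As $\eta_1$ was arbitrary, all fourth derivatives of $G$ vanish.

In particular, $G$ extends continuously to the closed simplex. It is positive semidefinite there, and Step 1 remains valid.

*Step 3: $G_p(e_s)=0$ when $p_s=0$.* Choose the basis so that $\eta_1,\dots,\eta_{d-2}$ are tangent to the facet $F=\{p_s=0\}$ and $\langle e_s,\eta_{d-1}\rangle=1$. Let $B'_p$ be the tangential block of $B_p$. Cramer's rule gives

$$
G_p(e_s)=\det B'_p\cdot\det G_p.\tag{13}
$$

If the assertion fails, then $G_p(e_s)>0$ on a closed coordinate cube $U$ in the relative interior of $F$. Since $\Phi$ is bounded and concave, its tangential first derivatives are bounded on the cubes $U+\epsilon\eta_{d-1}$, uniformly for small $\epsilon>0$. So the integrals of $\operatorname{tr}B'_p$ over these cubes are uniformly bounded.

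Each of these cubes therefore contains a point where $\det B'_p\le K$, with $K$ independent of $\epsilon$. Let $p^*\in U$ be a limit of such points as $\epsilon\to0$. By (13), $\det G_{p^*}>0$. Then $B_p=G_p^{-1}$ is bounded near $p^*$, so $\Phi$ is Lipschitz near $p^*$. This contradicts Proposition 7.

*Step 4: the form of $G$.* By Step 3 and semidefiniteness, $G_p(\xi)$ depends only on the entries of $\xi$ in the support of $p$. So $G$ vanishes at the vertices. By Step 2, on the edge between $e_s$ and $e_t$,

$$
G_p(\xi)=p_sp_t(A_{st}p_t+A_{ts}p_s)(\xi_s-\xi_t)^2
$$

for some constants $A_{st}$ and $A_{ts}$. If $\langle\xi,p\rangle=0$, then $\xi_s=p_t(\xi_s-\xi_t)$ and $\xi_t=-p_s(\xi_s-\xi_t)$, and this expression equals $p_t\xi_t(A_{ts}\xi_t-A_{st}\xi_s)$.

Fix $s$. We claim that, for all $p\in\mathbb P_{\mathcal S}$,

$$
G_p(\xi)=\sum_{t\ne s}p_t\xi_t(A_{ts}\xi_t-A_{st}\xi_s)\qquad\text{whenever }\langle\xi,p\rangle=0.\tag{14}
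$$

Suppose first that $\xi_s>0>\xi_t$ for all $t\ne s$. The slice $\{p:\langle\xi,p\rangle=0\}$ is then a simplex whose vertices lie on the edges through $e_s$. Both sides of (14) are affine on it and agree at its vertices, so (14) holds.

For fixed interior $p$, such vectors $\xi$ form a nonempty open subset of $p^\perp$. Both sides are quadratic in $\xi$, so (14) holds on all of $p^\perp$. Continuity extends it to boundary points $p$.

Now take distinct $t,t'\ne s$, with $p=(e_t+e_{t'})/2$, $\xi_t=1$ and $\xi_{t'}=-1$. The left side of (14) does not depend on $\xi_s$, so $A_{st}=A_{st'}$. This holds for every $s$. Writing $A_s$ for the common value, (14) becomes

$$
G_p(\xi)=\sum_sA_sp_s\xi_s^2\qquad\text{whenever }\langle\xi,p\rangle=0.
$$

*Step 5: positivity of the constants.* Applying the last formula to $e_s-p_s\mathbf 1$ gives

$$
G_p(e_s)=A_sp_s(1-p_s)^2+p_s^2\sum_{t\ne s}A_tp_t.
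$$

If $A_s\le0$, then $G_p(e_s)\le Kp_s^2$ for a constant $K>0$. The Cauchy–Schwarz inequality gives $B_p(\eta)\ge\eta_s^2/(Kp_s^2)$. Integrating twice along a segment that ends on the facet $\{p_s=0\}$ shows that $\Phi$ is unbounded, a contradiction.

So we may put $w_s=1/A_s>0$. By (12), $\Phi$ and $H_w$ have the same Hessian, and their difference is affine. ∎

**Proof of Proposition 12.** All these functions have the form $\Phi(p)=\sum_sf(p_s)$. Put $u=-1/f''$. Then $u(x)=x+cx^2$ for $\Phi_c$, and $u(x)=x^{2-\alpha}/\alpha$ for the Tsallis entropies.

*Nonnegativity in (ii).* Here $u$ is positive and concave on $(0,1)$, so $(x,y)\mapsto x^2/u(y)$ is convex. For interior $p$, Taylor's formula reads

$$
D(r\|p)=\sum_s\int_0^1\frac{(1-t)(r_s-p_s)^2}{u(p_s+t(r_s-p_s))}\,dt.
$$

Hence $D$ is jointly convex, as in [25]. It follows that $M_\xi$ is concave on $\mathbb P^\circ_{\mathcal S}$, and Theorem 9 applies.

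*Nonnegativity in (i).* The divergence of $\Phi_c$ is the Kullback–Leibler divergence plus a continuous function. So $M_\xi$ is upper semicontinuous on $\mathbb P_{\mathcal S}$, and it suffices to prove quasiconvexity on open segments. After passing to a face, we may assume that the segment consists of interior points.

Let $p$ move along the segment with constant velocity $\eta$, and write $M=M_\xi(p)$. Since $f'(0+)=\infty$, the maximizer $r$ in (4) is interior. It is characterized by $\sum_sr_s=1$ and

$$
f'(p_s)-f'(r_s)=\xi_s-\lambda\qquad(s\in\mathcal S)\tag{15}
$$

for a multiplier $\lambda$, and it depends smoothly on $p$. Put $x_s=\eta_s(r_s-p_s)/u(p_s)$. The envelope theorem gives $\dot M=\sum_sx_s$. Differentiating (15) and using $\sum_s\dot r_s=\sum_s\eta_s=0$ gives

$$
\dot r_s=u(r_s)\Big(\frac{\eta_s}{u(p_s)}-\frac{\beta}{\sum_tu(r_t)}\Big),\qquad
\beta=\sum_s\eta_s\frac{u(r_s)}{u(p_s)}=\sum_sx_s\big(1+c(r_s+p_s)\big).
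$$

Consequently, with Euclidean norms,

$$
\begin{aligned}
\ddot M&=\sum_s\frac{\eta_s^2}{u(p_s)^2}\big[u(r_s)-u(p_s)-u'(p_s)(r_s-p_s)\big]-\frac{\beta^2}{\sum_tu(r_t)}\\
&=c\|x\|^2-\frac{\beta^2}{1+c\|r\|^2}.
\end{aligned}
$$

At a critical point, $\beta=c\langle x,r+p\rangle$. Since $p$ is not a vertex,

$$
c\|r+p\|^2<c\|r\|^2+3c\le1+c\|r\|^2.
$$

By the Cauchy–Schwarz inequality, $\ddot M>0$ at the critical point unless $x=0$.

If $x=0$, then $r_s=p_s$ wherever $\eta_s\ne0$. In that case $r+t\eta$ solves (15) for $p+t\eta$ along the whole segment, so $x$ stays zero and $M$ is constant. Thus $M$ is either constant or has no local maximum. In both cases it is quasiconvex, and Theorem 5 applies.

*The negative assertions.* The Tsallis entropies with $\alpha>1$ are Lipschitz, so Proposition 7 applies to them.

Near a relative interior point of the facet $\{p_s=0\}$, the functions $\Phi_c$ and $H_w$ equal $-p_s\ln p_s$ and $-w_sp_s\ln p_s$, respectively, up to smooth terms. If $\Phi_c-H_w$ were affine, then $w=\mathbf 1$. But $\Phi_c-H$ is strictly convex or strictly concave. By Theorem 11, the two decompositions cannot both be nonnegative for $\Phi_c$. ∎
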